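# Nonnegative neural networks can be evaluated in polylogarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether deep, recurrent, and equilibrium neural networks can be evaluated quickly in parallel when they are nonexpansive but have no useful contraction rate. Existing guarantees require a polynomial number of sequential steps in this regime. We first consider feedforward networks with nonnegative weights and monotonic, weakly scalable activation functions, which include deep submodular functions. Whatever the depth and the magnitude of the weights, such a network can be evaluated within a factor $1+\varepsilon$ by circuits of size polynomial, and depth polylogarithmic, in its description length and $1/\varepsilon$. We then consider weights of both signs and arbitrary 1-Lipschitz scalar activation functions. Under the usual Perron–Frobenius well-posedness condition, the number of linear systems needed to find the equilibrium is polylogarithmic in the memory length and the accuracy. Finally, evaluation becomes P-hard if activation functions may have two arguments or may be slightly expansive.

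## 1 Introduction

A neural network is normally evaluated one layer after another, so its running time grows with its depth no matter how many processors are available. Linear recurrences escape this limit, because they can be evaluated by a parallel scan. An open problem is to determine which nonlinear networks escape it as well.

We focus on networks with nonnegative weights. A first example is given by *deep submodular functions*, which alternate nonnegative linear maps with concave activation functions (Dolhansky and Bilmes, 2016). Every additional layer strictly enlarges this class (Bilmes and Bai, 2017), which raises the question of whether the layers must also be computed in sequence.

A second example is given by positive concave equilibrium models (Gabor et al., 2024). Their fixed point iteration converges geometrically, but the known contraction factor is at least a spectral radius that may be close to one (Piotrowski and Cavalcante, 2022). The same difficulty arises in the implicit models of El Ghaoui et al. (2021), and in recurrent networks designed to have long memory.

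The standard approach to parallel evaluation treats all hidden states as the unknowns of one equation and applies the Jacobi or Newton method (Song et al., 2021; Danieli et al., 2023; Lim et al., 2024). For $L$ layers, Newton's method terminates within $L$ iterations (Gonzalez et al., 2024). Gonzalez et al. (2025) obtain parallel time $O(\log^2L)$ for systems that forget perturbations at a fixed exponential rate, but their bounds degenerate as this rate tends to zero. Even for a ReLU equilibrium with a symmetric nonnegative $s\times s$ weight matrix, the best bound that we know with logarithmic dependence on the conditioning is $\tilde O(s^{1/3})$ successive linear systems (Vladu, 2025).

We settle the borderline, nonexpansive case for the two geometries associated with Perron–Frobenius theory: Thompson's metric and the maximum norm. The results are organized as follows:

1. Section 2 fixes the notation and the cost model.
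2. Section 3 treats nonnegative networks.
   - A feedforward network with $s$ units is evaluated to relative accuracy $\varepsilon$ in $O(\log s\cdot\log(s/\varepsilon))$ rounds of linear systems (Theorem 10). The problem is therefore in NC (Corollary 11).
   - Equilibria are found with polylogarithmic dependence on the conditioning (Corollary 12).
3. Section 4 extends the method to weights of both signs (Theorem 14).
4. Section 5 shows that the plain Newton method can be slow, and that two relaxations of the assumptions make the problem P-hard.
5. Section 6 gives applications, and Section 7 lists remaining questions.

Several ingredients are known. Piotrowski et al. (2024) identified nonnegative networks as monotonic and weakly scalable mappings. Smoothing by convolution is classical for complementarity problems (Chen and Mangasarian, 1996). Controlling one derivative by a lower one is the principle of generalized self-concordance (Bach, 2010), and smoothed policy iteration is known to converge quadratically near its solution (Cen et al., 2022). Anil et al. (2019) observed that, in a norm-constrained network, monotonic scalar activation functions are nonlinear only at the cost of attenuating gradients. We show that this attenuation absorbs the linearization errors, so that they do not accumulate with depth.

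## 2 Key concepts

Inequalities, products, quotients, absolute values, and elementary functions of vectors are coordinatewise. We write $x\ll x'$ if all coordinates satisfy a strict inequality. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\rho$ denotes the spectral radius. Thompson's metric on positive vectors is
$$d(x,x')=\|\ln x-\ln x'\|.$$

**Definition 1.** A *network* with $s$ units is a mapping
$$T(x)=\sigma(Wx+b),\qquad \sigma(y)=(\sigma_1(y_1),\dots,\sigma_s(y_s)).$$
Its *state* $x^\star$ is its fixed point, which is unique in all cases considered below. The network is *feedforward* if $W$ is strictly lower triangular.

The vector $x$ lists the units of all layers, and the input is included in $b$. The definition therefore covers skip connections, unrolled recurrences, and equilibrium models.

**Definition 2.** A function $\sigma_i:\mathbb R_+\to\mathbb R_+$ is *admissible* if it is continuous, nondecreasing, not identically zero, and *weakly scalable*, that is, $\sigma_i(ty)\le t\sigma_i(y)$ for $t\ge1$.

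Every nonzero continuous concave function from $\mathbb R_+$ to $\mathbb R_+$ is admissible, but concavity is not required. An admissible function is positive on $(0,\infty)$. It is subadditive because $\sigma_i(y)/y$ is nonincreasing. Moreover,
$$\varphi_i(t)=\ln\sigma_i(e^t)\tag{1}$$
is nondecreasing and 1-Lipschitz.

**Definition 3.** A *Newton step* for a differentiable network $T$ at $x$ returns the solution $x^+$ of the linear system $x^+=T(x)+T'(x)(x^+-x)$.

We count Newton steps for networks whose activation functions are one-dimensional averages of clipped versions of the original ones. Appendix B accounts for the cost of these averages and for rounding. As usual, NC denotes computability by uniform Boolean circuits of polynomial size and polylogarithmic depth.

## 3 Parallel evaluation of nonnegative networks

**Assumption 4.** In this section, $W\ge0$, $b\gg0$, and every $\sigma_i$ is admissible.

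No bound on the weights is imposed. Zero biases are allowed later, in Corollary 11.

### 3.1 Construction of smoothed activation functions

Let $Z$ have the Laplace density $e^{-|z|}/2$. For a 1-Lipschitz function $\varphi$ and $\eta\ge0$, put
$$\varphi_\eta(t)=\mathbb E\,\varphi(t+\eta Z).$$
This function is 1-Lipschitz and differs from $\varphi$ by at most $\eta$. For $\eta>0$, it is continuously differentiable in $(t,\eta)$. The next lemma shows that it is nearly affine, and nearly independent of $\eta$, wherever its slope is close to $\pm1$.

**Lemma 5.** Fix $t$ and $\eta>0$, and let $q=1-|\varphi_\eta'(t)|$. Then:

1. $|\varphi_\eta(t+\delta)-\varphi_\eta(t)-\varphi_\eta'(t)\delta|\le q\delta^2/\eta$ whenever $|\delta|\le\eta$;
2. $|\partial_\eta\varphi_\eta(t)|\le\Lambda q+2e^{-\Lambda}$ for every $\Lambda\ge0$.

*Proof.* Choose $\omega\in\{-1,1\}$ with $\omega\varphi'_\eta(t)\ge0$, and let $h=1-\omega\varphi'$. Then $0\le h\le2$ almost everywhere. Its average is $h_\eta=1-\omega\varphi_\eta'$, so $h_\eta(t)=q$.

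1) A shift by $u$ changes the density of $\eta Z$ by a factor between $e^{-|u|/\eta}$ and $e^{|u|/\eta}$. Since $h\ge0$,
$$|\varphi_\eta'(t+u)-\varphi_\eta'(t)|=|h_\eta(t+u)-h_\eta(t)|\le q(e^{|u|/\eta}-1).$$
Integrate in $u$, and use $e^r-1-r\le r^2$ for $0\le r\le1$.

2) Since $\mathbb EZ=0$,
$$|\partial_\eta\varphi_\eta(t)|=|\mathbb E[Z\varphi'(t+\eta Z)]|=|\mathbb E[Zh(t+\eta Z)]|\le\Lambda q+2\,\mathbb E(|Z|-\Lambda)_+ .$$
The last expectation equals $e^{-\Lambda}$. ∎

Errors proportional to $q$ do not accumulate across units.

**Lemma 6.** Let $\|A\|\le1$ and $\|\sum_{k\ge0}|A|^k\|\le H$. Let $D$ be diagonal with $|D_{ii}|=1-q_i$, where $q_i\in[0,1]$. If $|r|\le\alpha q+\beta\mathbf 1$ with $\alpha,\beta\ge0$, then
$$\|(I-DA)^{-1}r\|\le\alpha+\beta H.$$

*Proof.* Put $E=|D||A|\le|A|$. The Neumann series converges, and $|(I-DA)^{-1}r|\le\sum_kE^k|r|$. Since $q\le(I-E)\mathbf 1$, we have $\sum_kE^kq\le\mathbf 1$. Also, $\sum_kE^k\mathbf 1\le H\mathbf 1$. ∎

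### 3.2 Refinement of a rough estimate

Suppose that we know $\hat x\gg0$ with $d(\hat x,x^\star)\le R$. Let $\mathcal B=\{x:d(x,\hat x)\le R\}$, and define
$$P(x)_{ij}=\frac{W_{ij}x_j}{(Wx+b)_i}.$$
This matrix is the Jacobian of $u\mapsto\ln(We^u+b)$ at $u=\ln x$, and its row sums are less than one. Choose $H$ and $\lambda$ such that
$$\sup_{x\in\mathcal B}\|(I-P(x))^{-1}\|\le H,\qquad\lambda=1+\ln(2H).\tag{2}$$
For a feedforward network, $P(x)^s=0$, so we may take $H=s$.

For $0\le\theta\le R$, let $\varphi_i^\theta$ be the function in (1) with its values clipped to $[\ln\hat x_i-\theta,\ \ln\hat x_i+\theta]$. For $0\le\eta\le1$, define
$$T_{\theta,\eta}(x)_i=\exp\big((\varphi_i^\theta)_\eta(\ln(Wx+b)_i)\big).$$

**Lemma 7.** The mapping $T_{\theta,\eta}$ has a unique positive fixed point $x^{\theta,\eta}$. Moreover, $x^{0,1}=\hat x$, $x^{R,0}=x^\star$, and
$$d(x^{\theta,\eta},x^{\theta',\eta'})\le|\theta-\theta'|+\lambda|\eta-\eta'|.$$

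*Proof.* The mappings take values in $\mathcal B$, which is a compact cube in logarithmic coordinates. On this cube, $\|P(x)\|$ is bounded by a constant less than one. The mappings are therefore contractions on $\mathcal B$ with a common factor, and their fixed points exist, are unique, and depend continuously on $(\theta,\eta)$. The two endpoint identities follow by substitution.

Fix $\eta$, and let $\delta=|\theta-\theta'|$. Clipping takes the median of three numbers, so
$$\varphi_i^{\theta'}(t+\delta)\le\varphi_i^\theta(t)+\delta.$$
Averaging preserves this inequality. Since $We^\delta x+b\le e^\delta(Wx+b)$, it follows that
$$T_{\theta',\eta}(e^\delta x^{\theta,\eta})\le e^\delta x^{\theta,\eta}.$$
By monotonicity, the iterates of $T_{\theta',\eta}$ from $e^\delta x^{\theta,\eta}$ decrease, and hence $x^{\theta',\eta}\le e^\delta x^{\theta,\eta}$. Exchanging $\theta$ and $\theta'$ proves the bound in $\theta$.

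Now fix $\theta$. For $\eta>0$, the implicit function theorem gives
$$\partial_\eta\ln x^{\theta,\eta}=(I-DP(x^{\theta,\eta}))^{-1}r,$$
where $D$ contains the slopes of the functions $(\varphi_i^\theta)_\eta$, and $r$ contains their derivatives in $\eta$. Apply Lemma 5.2 with $\Lambda=\ln(2H)$, followed by Lemma 6. The norm of this derivative is at most $\Lambda+2He^{-\Lambda}=\lambda$. Continuity covers $\eta=0$. ∎

**Lemma 8.** Let $0<\eta\le1$ and $d(x,x^{\theta,\eta})\le\eta/8$. Then the Newton step for $T_{\theta,\eta}$ at $x$ is well defined and positive, and
$$d(x^+,x^{\theta,\eta})\le\eta/31.$$

*Proof.* Write $z=x^{\theta,\eta}$, $y=Wx+b$, and $a=T_{\theta,\eta}(x)$. Let $p_i\in[0,1]$ be the slope of $(\varphi_i^\theta)_\eta$ at $\ln y_i$, and put $q=\mathbf 1-p$. The Newton system is
$$x^+=a\Big(q+p\,\frac{Wx^++b}{y}\Big)=Jx^++c,\tag{3}$$
where $J=\operatorname{diag}(ap/y)W\ge0$ and $c=a(q+pb/y)\gg0$.

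Let $\delta=\ln((Wz+b)/y)$, so that $\|\delta\|\le\eta/8$. By Lemma 5.1,
$$|\ln(z_i/a_i)-p_i\delta_i|\le q_i\delta_i^2/\eta.$$
Both $\ln(z_i/a_i)$ and $p_i\delta_i$ have absolute value at most $1/8$. Taylor's formula for the exponential function around $p_i\delta_i$ also gives
$$0\le q_i+p_ie^{\delta_i}-e^{p_i\delta_i}\le\tfrac12e^{1/8}p_iq_i\delta_i^2.$$
Consequently,
$$\Big|\frac{z_i}{a_i}-q_i-p_ie^{\delta_i}\Big|\le e^{1/8}\Big(\frac1\eta+\frac12\Big)q_i\delta_i^2\le\frac{2q_i\delta_i^2}{\eta}\le\frac{\eta}{32}\,q_i.$$
In other words, $z=Jz+c+r$ with $|r|\le(\eta/32)c$.

It follows that $Jz\ll z$, so $\rho(J)<1$ and $(I-J)^{-1}\ge0$. Comparing $z=(I-J)^{-1}(c+r)$ with $x^+=(I-J)^{-1}c$, we obtain
$$(1-\eta/32)\,x^+\le z\le(1+\eta/32)\,x^+.$$
Finally, $-\ln(1-\eta/32)\le\eta/31$. ∎

**Proposition 9.** For $0<\varepsilon\le\lambda+1$, a vector $x$ with $d(x,x^\star)\le\varepsilon$ is obtained from $\hat x$ in at most
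$$\lceil32R\rceil+\Big\lceil32\lambda\ln\frac{\lambda+1}{\varepsilon}\Big\rceil$$
Newton steps. This remains true if each step with smoothing parameter $\eta$ is computed with error at most $\eta/32$ in the metric $d$.

*Proof.* Start with $(\theta,\eta)=(0,1)$ and $x=\hat x$. Change the parameters in two phases, taking one Newton step after each change:

1. Increase $\theta$ to $R$ in increments of at most $1/32$.
2. Multiply $\eta$ by $1-1/(32\lambda)$ until $(\lambda+1)\eta\le\varepsilon$.

We claim that $d(x,x^{\theta,\eta})\le\eta/15$ after every step. The bound holds initially. By Lemma 7, a change to $(\theta',\eta')$ moves the fixed point by at most $\eta/32$. Since $\eta'\ge31\eta/32$,
$$d(x,x^{\theta',\eta'})\le\eta/15+\eta/32\le\eta'/8.$$
By Lemma 8, the error after the next step is at most $\eta'/31+\eta'/32\le\eta'/15$, which proves the claim. At termination, Lemma 7 gives $d(x,x^\star)\le\eta/15+\lambda\eta\le\varepsilon$. ∎

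### 3.3 Feedforward networks

The state of a deep network can be exponentially large or small, so an obvious initial estimate may have $R$ of order $s$ or more. We use subadditivity to construct estimates with $R=O(\log s)$.

**Theorem 10.** Consider a feedforward network with $s\ge2$ units satisfying Assumption 4. Let $B\ge2$ be a power of two such that $b_i\ge1/B$ and $(Wx^\star+b)_i\le B$ for all $i$. For $0<\varepsilon\le1$, a vector $x$ with $d(x,x^\star)\le\varepsilon$ can be computed in
$$O\big(\log s\cdot\log(s/\varepsilon)\big)$$
rounds. Each round consists of $O(s\log B)$ independent Newton steps or table lookups.

*Proof.* Replace $\sigma_i(y)$ by $\sigma_i(\min\{y,B\})$. This preserves admissibility and does not change $x^\star$. Set $\lambda=1+\ln(2s)$.

For an interval $K$ of units and $v\in\mathbb R_+^K$, let $X_K(v)$ be the state of the subnetwork on $K$ with bias $b_K+v$. Induction over the units shows that $X_K$ is monotonic and that
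$$\begin{aligned}
d(X_K(v),X_K(v'))&\le d(b_K+v,\ b_K+v'),\\
X_K(v+v')&\le X_K(v)+X_K(v'),\\
X_K(v)&=X_K(\min\{v,B\mathbf 1\}).
\end{aligned}\tag{4}$$
These three properties follow from weak scalability, subadditivity, and the replacement above, respectively.

*Part 1: Tables.* Let $G$ be the set of powers of two in $[1/B,B]$, and let $e_j$ be the $j$-th coordinate vector. A *table* for $K$ stores an approximation of $X_K(te_j)$, with error at most $\lambda+1$, for every $j\in K$ and $t\in G$.

Given any $v\ge0$, let $t_j$ be the least element of $G$ that is at least $\min\{v_j,B\}$. Because $b_j\ge1/B$, (4) gives $d(X_K(v),X_K(t))\le\ln2$. Furthermore,
$$\max_jX_K(t_je_j)\le X_K(t)\le s\max_jX_K(t_je_j).$$
The coordinatewise maximum of the corresponding table entries therefore approximates $X_K(v)$ with error at most $\lambda+1+\ln(2s)=2\lambda$. We call this operation a *lookup*.

*Part 2: Merging.* Suppose that $K$ consists of consecutive intervals $K_1$ and $K_2$ whose tables are known. Then
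$$X_K(v)=\big(z,\ X_{K_2}(v_{K_2}+W_{K_2K_1}z)\big),\qquad z=X_{K_1}(v_{K_1}).$$
One lookup approximates $z$ with error at most $2\lambda$. By (4), a second lookup based on this approximation has total error at most $4\lambda$. Proposition 9, with $R=4\lambda$, reduces the error to $\lambda+1$ in $\lceil128\lambda\rceil$ Newton steps. We do this simultaneously for all $v=te_j$ and obtain the table for $K$.

*Part 3: Counting rounds.* Tables for single units are computed directly. Merging along a balanced binary tree takes $\lceil\log_2s\rceil$ levels, each with at most $s|G|$ table entries and $O(\log s)$ rounds. A final lookup approximates $x^\star=X_{\{1,\dots,s\}}(0)$ with error at most $2\lambda$, and Proposition 9 reduces this error to $\varepsilon$. ∎

To state the result for Boolean circuits, we call the activation functions *efficient* if, given $i$, a rational $y\ge0$, and $k$ in unary, one can approximate $\sigma_i(y)$ with relative error $1/k$ in NC. Examples are rational piecewise linear functions, $\sqrt y$, $\ln(1+y)$, $\tanh y$, and the sigmoid.

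**Corollary 11.** Consider feedforward networks with efficient admissible activation functions and rational $W\ge0$, $b\ge0$ given in binary. Given also $1/\varepsilon$ in unary, approximating every coordinate of $x^\star$ within a factor $1+\varepsilon$ is in NC.

*Proof.* See Appendix B.

### 3.4 Equilibrium networks

For networks with cycles, a linear majorant supplies the initial estimate.

**Corollary 12.** Under Assumption 4, suppose that $\sigma_i(y)\le\alpha_iy+\beta_i$ with $\alpha,\beta\ge0$, and that $\rho(\operatorname{diag}(\alpha)W)<1$. Define
$$\bar x=(I-\operatorname{diag}(\alpha)W)^{-1}(\alpha b+\beta),\qquad
\kappa=\max_i\max\Big\{\frac{\bar x_i}{\sigma_i(b_i)},\ \frac{(W\bar x+b)_i}{b_i}\Big\}.$$
The network has a unique fixed point. For $0<\varepsilon\le1$, it can be found with error $\varepsilon$ in the metric $d$ by solving $O(\lambda\log(\lambda/\varepsilon))$ linear systems, where $\lambda=1+\ln(2\kappa^2)$.

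*Proof.* Since $T(\bar x)\le\bar x$, the iterates from zero increase to a fixed point with $\sigma(b)\le x^\star\le\bar x$. Any two fixed points are positive and lie in a common logarithmic cube, on which $T$ strictly reduces distances. Hence they coincide.

Take $\hat x=\bar x$ and $R=\ln\kappa$. On $\mathcal B$ we have $Wx+b\le\kappa^2b$, so $\|P(x)\|\le1-\kappa^{-2}$. Proposition 9 applies with $H=\kappa^2$. ∎

When $\alpha$ consists of the asymptotic slopes, the condition on $\rho$ is the spectral radius criterion used by Piotrowski et al. (2024). For comparison, the fixed point iteration from zero already needs $\Omega(\kappa)$ steps to reach constant relative accuracy for $T(x)=(1-1/\kappa)x+1$.

## 4 Parallel evaluation of networks with weights of both signs

We now drop nonnegativity and monotonicity, and we measure absolute errors. Assumption 4 is replaced by the well-posedness condition of El Ghaoui et al. (2021).

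**Assumption 13.** Every $\sigma_i:\mathbb R\to\mathbb R$ is 1-Lipschitz, and $\rho(|W|)<1$.

Put
$$H=\|(I-|W|)^{-1}\|,\qquad M=\|\sigma(b)\|,\qquad\lambda=1+\ln(2H).$$
The quantity $H$ measures the memory length of the network. The contraction bound for the fixed point iteration is $O(H\log(HM/\varepsilon))$ steps.

**Theorem 14.** Under Assumption 13, for $0<\varepsilon\le HM$, a vector $x$ with $\|x-x^\star\|\le\varepsilon$ is obtained by solving at most
$$1+\Big\lceil8\lambda\ln\frac{2(\lambda+1)HM}{\varepsilon}\Big\rceil$$
linear systems. The first has matrix $I-|W|$. The others have matrices $I-DW$, with $D$ diagonal and $\|D\|\le1$.

*Proof.* Compute $v=(I-|W|)^{-1}\mathbf 1$. Then $\mathbf 1\le v\le H\mathbf 1$, and
$$|W|v=v-\mathbf 1\le(1-1/H)v.$$
In the variable $z=x/v$, the weight matrix is $A=\operatorname{diag}(v)^{-1}W\operatorname{diag}(v)$, and $\|A\|\le1-1/H$. The activation functions $t\mapsto\sigma_i(v_it)/v_i$ remain 1-Lipschitz, so there is a unique fixed point $z^\star$. From $|x^\star|\le|\sigma(b)|+|W||x^\star|$ we get $\|z^\star\|\le M$.

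Clip the new activation functions to $[-M,M]$, which preserves $z^\star$, and smooth them with parameter $\eta$. The resulting contraction has a fixed point $z^\eta$, continuous in $\eta\ge0$, with $\|z^\eta\|\le M$. As in Lemma 7, implicit differentiation and Lemmas 5.2 and 6 give
$$\|z^\eta-z^{\eta'}\|\le\lambda|\eta-\eta'|.\tag{5}$$

Suppose that $\|z-z^\eta\|\le\eta/2$, and take a Newton step at $z$. Let $D$ contain the slopes used in this step, and let $q_i=1-|D_{ii}|$. Subtracting the Newton equation from the fixed point equation gives
$$(I-DA)(z^\eta-z^+)=r,$$
where $|r|\le q\eta/4$ by Lemma 5.1. By Lemma 6, $\|z^+-z^\eta\|\le\eta/4$. For $\eta'=(1-1/(8\lambda))\eta$, inequality (5) then yields
$$\|z^+-z^{\eta'}\|\le3\eta/8\le\eta'/2.$$

The condition $\|z-z^\eta\|\le\eta/2$ holds for $z=0$ and $\eta=2M$, so it holds at every step. After the stated number of steps, $\|z-z^\star\|\le(\lambda+1)\eta\le\varepsilon/H$. Return $x=vz$. In the original variables, the matrix $I-DA$ becomes $I-DW$. ∎

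Since $\eta'/2\ge7\eta/16$, each step may also be computed with error $\eta/16$ in $z$.

## 5 Limits of parallel evaluation

The plain Newton method does not satisfy the bounds above.

**Example 15.** Consider the chain
$$x_i=\min\{1,\ x_{i-1}+1/(4s)\},\qquad i=1,\dots,s,$$
with input $x_0=1/4$. It satisfies Assumptions 4 and 13, and $x_s^\star=1/2$. Start Newton's method at $\mathbf 1$. A unit whose predecessor currently equals one is linearized as the constant one. Thus, after $k<s$ steps, the units $k+1,\dots,s$ still equal one. The fixed point iteration behaves in the same way.

The next result applies to every algorithm.

**Proposition 16.** Consider feedforward networks with $W\ge0$ and $\|W\|\le1$. Deciding whether the output is $1$ or $2$ is P-hard under either of the following relaxations:

1. A unit may compute the minimum or the maximum of two earlier units.
2. For a fixed $\gamma\in(0,1)$ and $\delta=s^{-\gamma}$, the scalar activation functions are piecewise linear, nondecreasing, $(1+\delta)$-Lipschitz, and satisfy $\sigma_i(ty)\le t^{1+\delta}\sigma_i(y)$ for $t\ge1$.

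*Proof.* We reduce from the monotone circuit value problem, encoding false by $1$ and true by $2$. The first claim is immediate.

For the second, let $y$ be the average of the two inputs of a gate. Use $\max\{1,2y/3\}$ for AND and $\min\{y,4/3\}$ for OR. The result is $1$ for false and $4/3$ for true. Follow the gate by $2m$ units with activation functions
$$\sigma^{(j)}(y)=1+\frac{j+1}{j}\min\Big\{(y-1)_+,\ \frac j{3m}\Big\},\qquad j=m,\dots,3m-1.$$
Their composition fixes $1$ and sends $4/3$ to $2$.

Each slope is at most $1+1/m$. Wherever the slope is nonzero, $\sigma^{(j)}(y)\ge y$, so the slope in logarithmic coordinates is also at most $1+1/m$. A circuit with $g$ gates and inputs gives $s\le3gm$ units. Taking $m=(3g)^{\lceil\gamma/(1-\gamma)\rceil}$ ensures that $1/m\le s^{-\gamma}$. ∎

The networks in the first case are still nonexpansive in both geometries. Thus, unless $\mathrm P=\mathrm{NC}$, nonexpansivity alone does not suffice, and the restriction to scalar activation functions is essential.

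## 6 Applications

### 6.1 Deep submodular functions

Apart from an optional final modular term, which can be computed separately, a deep submodular function $f(S)$ is the output of a nonnegative concave network on the indicator vector of $S$.

**Corollary 17.** Let $f$ be given by such a network, with efficient activation functions and description length $N$. There is a ReLU network of size $\operatorname{poly}(N,1/\varepsilon)$ and depth $\operatorname{polylog}(N/\varepsilon)$ that approximates $f(S)$ within a factor $1+\varepsilon$ for every set $S$.

*Proof.* Fix the weights in the circuit of Corollary 11. Replace AND by $(u+v-1)_+$ and NOT by $1-u$. A last linear layer converts the output bits into a number. ∎

The new network has weights of both signs, so this result is consistent with the depth hierarchy of Bilmes and Bai (2017).

### 6.2 Recurrent networks with long memory

Consider $h_t=\sigma(Ah_{t-1}+u_t)$ for $t=1,\dots,L$, with $h_0=0$ and 1-Lipschitz scalar activation functions. The unrolled network has $H=\|\sum_{k<L}|A|^k\|$, which is at most $L$ if $\|A\|\le1$.

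Each linear system in Theorem 14 is then a linear recurrence, and a parallel scan solves it in $O(\log L)$ rounds of matrix products. For $\|A\|\le1$, the whole trajectory is therefore obtained with error $\varepsilon$ from
$$O\big(\log L\cdot\log(2LM/\varepsilon)\big)$$
scans, where $M=\max_t\|\sigma(u_t)\|$ and $\varepsilon\le M$. No forgetting rate, smoothness, or initial estimate is needed.

### 6.3 Nonnegative quadratic programs and optimal stopping

Let $Q$ be symmetric positive definite, with unit diagonal and nonpositive off-diagonal entries. The minimizer of $\frac12x^\top Qx-b^\top x$ over $x\ge0$ is characterized by
$$x=((I-Q)x+b)_+.$$
Here $W=I-Q\ge0$ and $\rho(W)<1$, so Theorem 14 applies with $H=\|Q^{-1}\|$. The smoothed slopes lie in $(0,1)$. After multiplication by $D^{-1}$, each Newton matrix is therefore $Q$ plus a nonnegative diagonal matrix. The number of systems is polylogarithmic in $H$ and $\|b\|/\varepsilon$, which removes the factor $s^{1/3}$ from the bound of Vladu (2025) for this problem.

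Similarly, optimal stopping with transition matrix $P$ and discount factor $\gamma$ leads to $x=\max\{g,\ r+\gamma Px\}$. Theorem 14 applies with $H=1/(1-\gamma)$. The number of linear systems is polylogarithmic in the horizon and independent of the number of states.

## 7 Future research directions

Our algorithms use more total work than sequential evaluation, and we have not optimized the constants or tested the algorithms numerically. It would be useful to know whether the tables in Theorem 10 can be avoided, and whether the factor $\lambda$ in Theorem 14 is necessary.

The results do not cover networks that are nonexpansive only in the Euclidean norm, such as general orthogonal recurrent networks. For these, $H$ can be exponential in the sequence length.

## 8 Conclusion

Feedforward networks with nonnegative weights and weakly scalable monotonic activation functions can be evaluated to inverse polynomial relative accuracy in polylogarithmic depth. Equilibrium networks satisfying the Perron–Frobenius condition need only polylogarithmically many linear systems. In both cases, a smoothed unit is nonlinear only to the extent that it attenuates perturbations. Allowing two-argument activation functions, or a slight expansion, makes evaluation P-hard.

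## Appendix A. Known results

1. Rational arithmetic, iterated sums, directed reachability, and the solution of nonsingular rational linear systems are in NC (Csanky, 1976; Cook, 1985). By range reduction and Taylor expansion, so are logarithms with inverse polynomial absolute error, and exponentials of polynomially bounded arguments with inverse polynomial relative error.
2. The monotone circuit value problem is P-complete (Goldschlager, 1977).
3. All prefix products of $L$ elements under an associative operation can be computed with $O(L)$ operations in $O(\log L)$ rounds (Ladner and Fischer, 1980).

## Appendix B. Proof of Corollary 11

Here "polynomial" refers to the input length, which includes $1/\varepsilon$. It suffices to obtain error $O(\varepsilon)$ in logarithmic coordinates and to identify the zero coordinates exactly.

*Part 1: Positive biases.* Mark unit $i$ if $b_i>0$, or if $W_{ij}\sigma_j(0)>0$ for some $j$. A unit has a positive preactivation exactly when it is reachable from a marked unit along positive weights. Every other unit $j$ has the constant output $\sigma_j(0)$. Remove these units and absorb their outputs into the biases. By the first inequality in (4), relative accuracy $\varepsilon$ is enough for these constants.

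Admissibility gives
$$\sigma_i(1)\min\{1,y\}\le\sigma_i(y)\le\sigma_i(1)\max\{1,y\}.$$
Efficiency implies that $\sigma_i(1)$, and $\sigma_i(0)$ when it is nonzero, have polynomially bounded logarithms. By induction, all remaining preactivations lie in $[2^{-m},2^m]$ for a polynomial $m$.

Add $\varepsilon2^{-m}/s$ to every bias. Each unit increases the logarithmic error by at most $\varepsilon/s$, so the state moves by at most $\varepsilon$. Theorem 10 now applies with polynomial $\log B$.

*Part 2: Smoothed activation functions.* Every $\eta$ used by the algorithm is at least inverse polynomial. We have
$$\varphi_\eta(t)-\varphi(t)=\mathbb E[\varphi(t+\eta Z)-\varphi(t)],\qquad
\varphi_\eta'(t)=\frac1\eta\,\mathbb E\big[\operatorname{sign}(Z)\,(\varphi(t+\eta Z)-\varphi(t))\big].$$
Both integrands are $\eta$-Lipschitz in $Z$ and bounded by $\eta|Z|$. For any inverse polynomial $\tau$, truncation to $|Z|=O(\log(1/\tau))$ and a Riemann sum with polynomially many nodes give error at most $\tau$. All nodes are evaluated in parallel.

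We thus obtain the numbers $a_i$ in (3) within a factor $e^\tau$, and the numbers $p_i$ with absolute error $\tau$. We clip the approximate $p_i$ to $[0,1]$.

*Part 3: Stability.* Unit $i$ of the linear system (3) applies the function
$$w\mapsto a_i(1-p_i+p_iw/y_i).$$
At the exact solution, $w/y_i\in[1/2,2]$, because $d(x^+,x)\le1/8+1/31$. For $\tau\le1/4$, the approximations therefore change the logarithm of its value by at most $5\tau$. The perturbed function is still admissible, so induction over the units bounds the change in $x^+$ by $5s\tau$ in the metric $d$.

Take $\tau=\eta/(320s)$, solve the perturbed rational system exactly, and round the result with logarithmic error at most $\eta/64$. The total error is at most $\eta/32$, as Proposition 9 permits. The parameter $\lambda$ may be rounded up to an integer, because (2) only requires $H$ to be an upper bound.

All iterates are within distance $O(\log s)$ of exact subnetwork states, so polynomially many bits suffice. There are polylogarithmically many rounds, and each consists of polynomially many independent NC computations. ∎
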